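# Local Adaptivity in Smoothing Spline ANOVA with Interactions of All Orders: Minimax Risk and Computational Cost in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a spline estimator can be locally adaptive, allow interactions of all orders, escape the curse of dimensionality and remain computable. The setting is regression on $p$ independent uniform predictors with Gaussian errors, over a ball of bounded mixed variation of order $m$. For all $p$ and all sample sizes $n\ge8$, we determine the minimax risk and the minimax linear risk up to factors polynomial in $p$ and $\log n$. Both are given by one variational problem in a single predictor. For $p=n^{o(1)}$, as $p/\log n$ goes from $0$ to $\infty$, the optimal exponent falls from $2m/(2m+1)$ to $1/2$, while that of linear smoothers falls to $0$. When $p=O(\log n)$, a self-consistent version of the Loco-Spline comes within any fixed $\varepsilon$ of the optimal exponent in polynomial time. When $p/\log n\to\infty$, no statistical query algorithm with polynomially many queries and inverse polynomial tolerance attains any polynomial rate.

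*Keywords:* Spatially Adaptive Smoothing, SS-ANOVA, Loco-Spline, Hardy–Krause Variation, Minimax Risk, Statistical Queries.

*Running title:* Local Adaptivity in Growing Dimension.

# 1 Introduction

Smoothing Spline ANOVA (SS-ANOVA) is a standard way to fit a regression function of several predictors (Wahba 1990, Lin 2000). Throughout this paper the model is

$$y_i=f_0(\mathbf x_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$

where the $\mathbf x_i$ are uniform on $[0,1]^p$, the $\xi_i$ are standard normal, all are independent, and $\sigma>0$ is fixed.

A global roughness penalty is poorly suited to functions whose roughness varies. For $p=1$, Storlie, Bondell & Reich (2008) proposed the Loco-Spline, which minimizes

$$\sum_{i=1}^n(y_i-f(x_i))^2+\tau\int_0^1\left(\frac{f^{(m)}(x)}{(|\tilde f^{(m)}(x)|+\delta)^\gamma}\right)^2dx\tag{1}$$

for a pilot estimate $\tilde f$. Other local penalties are studied by Ruppert & Carroll (2000), Pintore, Speckman & Holmes (2006) and Wang, Du & Shen (2013). The particular case made for (1) is that it should extend to many predictors and any order of interaction, with neither a curse of dimensionality nor prohibitive computation. The accompanying theorem treats additive models with $p$ fixed, and shows that the weights do not harm the rate. Interactions were left for further work, as was the question of when a local penalty gains.

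The gain from local adaptivity is usually measured on classes that bound an $L_1$ norm of the $m^{th}$ derivative. For $p=1$ the minimax rate is then $n^{-2m/(2m+1)}$, and linear smoothers achieve only $n^{-(2m-1)/(2m)}$ (Mammen & van de Geer 1997, Donoho & Johnstone 1998). Sadhanala & Tibshirani (2019) treat additive models.

With interactions, the corresponding classes are those of the highly adaptive lasso (Benkeser & van der Laan 2016, Bibaut & van der Laan 2019, Fang, Guntuboyina & Sen 2021) and of the lasso version of MARS (Ki, Fang & Guntuboyina 2024); see also Ki & Guntuboyina (2026). The risk bounds in these papers have the form $C_pn^{-2m/(2m+1)}(\log n)^{O(p)}$. They say little once $p$ is comparable to $\log n$, as it is with five predictors and a hundred observations. The exact finite reduction of these estimators has about $n^p$ basis functions. Cheaper variants exist (for example Schuler et al. 2024), but the guarantees we know for them are for fixed $p$.

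We obtain three results for these variation classes, with all interactions allowed.

1. A function $Z(\theta)$, defined by a problem in one predictor, gives both the minimax risk and the minimax linear risk in every dimension, up to factors polynomial in $p$ and $\log n$ (Theorem 1).
2. If the pilot in (1) is required to equal the final fit, and $\gamma$ is a suitable constant below $1/2$, the estimator is within $n^\varepsilon$ of minimax and is computable in polynomial time for $p=O(\log n)$ (Theorem 2 and Proposition 1).
3. In the statistical query model, polynomial cost is impossible once $p/\log n\to\infty$ (Theorem 3).

Several ingredients come from elsewhere. Zhang (2013) relates the minimax risk over the convex hull of a finite set to its Kolmogorov widths, up to a logarithm. Donoho, Liu & MacGibbon (1990) relate linear risk to quadratic hulls. Dimension-explicit results for tensor product Hilbert balls, whose spectrum is given in advance, include Ingster & Suslina (2007) and Kühn, Sickel & Ullrich (2015). Here the spectrum must be optimized over all local weights in $p$ dimensions. We do this with an equivalence theorem from optimal design (Kiefer 1974), which passes to products as in the theory of error exponents (Gallager 1965, Holevo 2000).

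Our algorithm uses the tensor kernels of Salzo, Suykens & Rosasco (2018). An $L_q$ penalty is a known proxy for an $L_1$ penalty when $1/(q-1)$ is about the logarithm of the dictionary size (Koltchinskii 2009). That choice would make the kernels too expensive. We show that a fixed $q>1$ suffices when $p=O(\log n)$, by a Chebyshev extrapolation in the spirit of Linial & Nisan (1990). The query lower bound adapts the parity argument of Kearns (1998) and Blum et al. (1994).

Section 2 defines the classes and the estimator. Section 3 states the risk bounds, and Section 4 treats computation. Section 5 works out an example and Section 6 concludes.

# 2 Loco-Spline with Interactions

## 2.1 The Function Class

Fix $m\ge1$. We start from functions $\varphi_u$ of one predictor, called atoms. The index set $U$ consists of a point $o$ with $\varphi_o=1$, at most $m-1$ points indexing polynomials, and the interval $[0,1]$ of knots. Let $k_j=B_j/j!$, where $B_j$ is the $j^{th}$ Bernoulli polynomial, and let $\{\cdot\}$ denote the fractional part. We consider three systems.

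| System | Polynomial atoms | Atom with knot $u$ |
|---|---|---|
| SS-ANOVA | $k_1,\dots,k_{m-1}$ | $k_m(x)-k_m(\{x-u\})$ |
| Periodic | none | $-k_m(\{x-u\})$ |
| Truncated powers | $x^j/j!,\ 1\le j<m$ | $(x-u)_+^{m-1}/(m-1)!$ |

Here $(x-u)_+^0=1\{x\ge u\}$. We call the third system with $m=1$ the *Hardy–Krause case*.

Write $\|\cdot\|$ for the Lebesgue $L_2$ norm. In each system $|\varphi_u|\le1$. Since $k_m(t+1)-k_m(t)=t^{m-1}/(m-1)!$, every knot atom has the form

$$\varphi_u(x)=\frac{(x-u)_+^{m-1}}{(m-1)!}+P(x,u),\qquad 0\le x<1,\tag{2}$$

with $P$ a polynomial of degree at most $m$. Hence $\|\varphi_u-\varphi_v\|\le C|u-v|^{1/2}$ for knots $u,v$. Outside the Hardy–Krause case we also have

$$\|\varphi_u\|^2\le1/2\quad\text{for all }u\ne o.\tag{3}$$

For $\mathbf u\in U^p$ let $\varphi_{\mathbf u}(\mathbf x)=\prod_{j=1}^p\varphi_{u_j}(x_j)$, and define

$$\mathcal F_p=\left\{\int\varphi_{\mathbf u}\,d\mu(\mathbf u):\ \mu\text{ a signed measure on }U^p,\ |\mu|(U^p)\le1\right\}.$$

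For the SS-ANOVA system and a smooth $f$ of one variable, the Euler–Maclaurin formula gives a representing measure of total mass $\sum_{j<m}|\int f^{(j)}|+\int|f^{(m)}|$. The usual SS-ANOVA norm has squares in place of these absolute values. Thus $\mathcal F_p$ is the $L_1$ counterpart of the full tensor product SS-ANOVA ball.

Truncated powers give the class of the highly adaptive lasso for $m=1$ and that of MARS for $m=2$. In all cases our constraint includes the constant and polynomial terms.

## 2.2 The Estimator

Let $d=\min\{p,\lceil2\log_2n\rceil\}$, except that $d=p$ in the Hardy–Krause case, and let $\alpha=d/(2p)$. Let $\nu_*$ be the sum of Lebesgue measure on the knots and counting measure on the polynomial indices, normalized to have mass one. Put

$$\nu_1=(1-\alpha)\delta_o+\alpha\nu_*,\qquad\nu=\nu_1^{\otimes p},\qquad f_\beta=\int\beta(\mathbf u)\varphi_{\mathbf u}\,d\nu(\mathbf u).$$

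The coefficient function $\beta$ collects the mixed derivatives of all components of $f_\beta$, rescaled by the weights in $\nu$. The analogue of (1) with $\delta=0$ and pilot $\tilde\beta$ is

$$\sum_{i=1}^n(y_i-f_\beta(\mathbf x_i))^2+\tau\int\big(\beta/|\tilde\beta|^\gamma\big)^2d\nu.\tag{4}$$

For an integer $\ell\ge1$ and a radius $B\ge1$, set

$$\gamma=\frac{\ell-1}{2\ell-1},\qquad q=2-2\gamma=\frac{2\ell}{2\ell-1},\qquad\mathcal G_\ell(B)=\{f_\beta:\|\beta\|_{L_q(\nu)}\le B\}.$$

Since $\nu$ is a probability measure, $\mathcal G_\ell(B)\subset B\mathcal F_p$.

We call least squares over $\mathcal G_\ell(B)$ the *self-consistent Loco-Spline*. To see why, let $\hat\beta$ be an exact minimizer and let $g(\mathbf u)=\sum_i(y_i-f_{\hat\beta}(\mathbf x_i))\varphi_{\mathbf u}(\mathbf x_i)$. Then $\hat\beta$ maximizes $\int\beta g\,d\nu$ over the ball. Unless $g=0$ almost everywhere, Hölder's inequality makes $\hat\beta$ a positive multiple of $g^{2\ell-1}$. Equivalently, $g=\tau\hat\beta/|\hat\beta|^{2\gamma}$ for some $\tau>0$. This is the normal equation of (4) with $\tilde\beta=\hat\beta$.

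The choice $\ell=1$ gives the traditional quadratic penalty. As $\ell$ grows, $\gamma$ increases to $1/2$. This estimator differs from the one-step fit with $\gamma\in\{1,2,4\}$ used by Storlie et al. (2008), about which we make no claim.

Below, a *least squares estimator* over a class is any estimator in the class whose mean squared residual is within $1/n$ of the infimum.

# 3 Asymptotic Properties

We assume $n\ge8$. The positive constants $c$ and $C$ depend only on $m$ and $\sigma$ unless stated otherwise. In particular, they never depend on $p$. Proofs are in APPENDIX A.

Let

$$R(n,p)=\inf_{\hat f}\sup_{f_0\in\mathcal F_p}E\|\hat f-f_0\|^2.$$

Let $R_{\rm lin}(n,p)$ be the same infimum over estimators $\sum_iy_ia_i$, where the functions $a_i\in L_2$ may depend on the design. These include smoothing splines with any penalty fixed in advance.

For a probability measure $w$ on $U$, let $K_w$ be the operator on $L_2[0,1]$ with kernel $\int\varphi_u(s)\varphi_u(t)\,dw(u)$. This is the reproducing kernel of a spline whose local penalty is the reciprocal of the density of $w$. Write $\lambda_1(K_w)\ge\lambda_2(K_w)\ge\cdots$ for its eigenvalues. With $\theta_0=1/(2m)$, define

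$$Z(\theta)=\max_w\sum_j\lambda_j(K_w)^\theta,\qquad\theta_0<\theta\le1.\tag{5}$$

This problem involves neither $n$ nor $p$. Now put

$$r(n,p)=\inf_{\theta_0<\theta\le1}\left(\frac{Z(\theta)^p}{n}\right)^{1/(1+\theta)},\qquad r_{\rm lin}(n,p)=\inf_{\theta_0<\theta\le1}\frac{Z(\theta)^p}{n^{1-\theta}}.$$

Since $Z\ge Z(1)=1$, we have $1/n\le r(n,p)\le n^{-1/2}$.

**Theorem 1.** *For each system of Section 2.1, all $n\ge8$ and all $p\ge1$,*

$$\frac{c}{p\log n}\,r(n,p)\le R(n,p)\le Cp\log(np)\,r(n,p),$$

$$\frac{c}{p\log n}\,r_{\rm lin}(n,p)\le R_{\rm lin}(n,p)\le C\,r_{\rm lin}(n,p).$$

*Every least squares estimator over $\mathcal F_p$ satisfies the first upper bound.*

The first lower bound is proved on a Hilbert ball whose local penalty is known and is a product over the predictors. So in the worst case, not knowing where the function is rough costs at most a factor polynomial in $p$ and $\log n$.

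**Corollary 1.** *Suppose that $p=n^{o(1)}$ and $p/\log n\to\kappa\in[0,\infty]$. Then $R=n^{-\rho(\kappa)+o(1)}$ and $R_{\rm lin}=n^{-\rho_{\rm lin}(\kappa)+o(1)}$. For finite $\kappa$,*

$$\rho(\kappa)=\sup_{\theta_0<\theta\le1}\frac{1-\kappa\log Z(\theta)}{1+\theta},\qquad\rho_{\rm lin}(\kappa)=\sup_{\theta_0<\theta\le1}\{1-\theta-\kappa\log Z(\theta)\},$$

*while $\rho(\infty)=1/2$ and $\rho_{\rm lin}(\infty)=0$. Moreover, $\rho(\kappa)=2m/(2m+1)$ if and only if $\kappa=0$, and $\rho(\kappa)-\rho_{\rm lin}(\kappa)\ge1/\{2m(2m+1)\}$ for every $\kappa$.*

The familiar dimension-free exponent therefore holds exactly when $p=o(\log n)$. The corollary also measures the advantage of adaptation. For $m=2$ and fixed $p$, the ratio $R_{\rm lin}/R$ is only $n^{1/20+o(1)}$. For $\log n\ll p\le n^{o(1)}$ it is $n^{1/2+o(1)}$.

**Theorem 2.** *Fix $0<\varepsilon\le1$. In the Hardy–Krause case assume $p\le\kappa_0\log n$ for a fixed $\kappa_0$; otherwise let $p$ be arbitrary. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, $m$ and, where relevant, $\kappa_0$, such that the following holds. If*

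$$\ell\ge C_\varepsilon\log(2+p/\log n),\tag{6}$$

*then every least squares estimator $\hat f$ over $\mathcal G_\ell(n^{\varepsilon/2})$ satisfies*

$$\sup_{f_0\in\mathcal F_p}E\|\hat f-f_0\|^2\le C\ell\,n^\varepsilon\,r(n,p).$$

For $p=O(\log n)$, a constant $\ell$ satisfies (6). The estimator requires no knowledge of $Z$.

# 4 Computation

## 4.1 Kernel Solution

For a general pilot, the kernel of (4) is a $p$-dimensional integral with no product structure. For our values of $\gamma$, all integrals reduce to

$$T(\mathbf s_1,\dots,\mathbf s_{2\ell})=\int\prod_{k=1}^{2\ell}\varphi_{\mathbf u}(\mathbf s_k)\,d\nu(\mathbf u)=\prod_{j=1}^p\int\prod_{k=1}^{2\ell}\varphi_u(s_{k,j})\,d\nu_1(u).$$

Indeed, if $g(\mathbf u)=\sum_ic_i\varphi_{\mathbf u}(\mathbf x_i)$, then

$$f_{g^{2\ell-1}}(\mathbf x)=\sum_{i_1,\dots,i_{2\ell-1}}c_{i_1}\cdots c_{i_{2\ell-1}}T(\mathbf x_{i_1},\dots,\mathbf x_{i_{2\ell-1}},\mathbf x),\qquad\int g^{2\ell}d\nu=\sum_ic_if_{g^{2\ell-1}}(\mathbf x_i).\tag{7}$$

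We can therefore run the method of Frank & Wolfe (1956) without a grid of knots.

*Algorithm 1.* Start from $f=0$. For $t=0,1,\dots,\lceil16B^2n\rceil-1$:

1. Set $c_i=y_i-f(\mathbf x_i)$ and $g(\mathbf u)=\sum_ic_i\varphi_{\mathbf u}(\mathbf x_i)$. Stop if $\int g^{2\ell}d\nu=0$.
2. Set $b=B\,(g/\|g\|_{L_{2\ell}(\nu)})^{2\ell-1}$ and compute $f_b$ by (7).
3. Replace $f$ by $f+\frac2{t+2}(f_b-f)$.

**Proposition 1.** *Algorithm 1 returns a least squares estimator over $\mathcal G_\ell(B)$. If $B^2\le n$, it can be fitted and evaluated at a new point with at most $Cp\ell^3n^{2\ell+2}$ operations on real numbers, counting a root extraction as one operation.*

With the smallest $\ell$ allowed by (6), the cost is $p\,n^{O(\log(2+p/\log n))}$. This is polynomial for $p=O(\log n)$. The degree depends on $\varepsilon$ and may be large.

## 4.2 A Limit on Computation

A statistical query algorithm with tolerance $\omega$ learns about the distribution only by submitting functions $h(\mathbf x,y)\in[-1,1]$. For each it receives a number within $\omega$ of $Eh(\mathbf x,y)$. Queries may be adaptive and randomized. We say that the algorithm *has accuracy* $n^{-a}$ if, for every $f_0\in\mathcal F_p$ and all admissible answers, its output satisfies $\|\hat f-f_0\|^2\le n^{-a}$ with probability at least $2/3$.

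**Theorem 3.** *Fix $a>0$. There are positive constants $c,C,n_0$, depending on $a,m,\sigma$, such that the following hold for $n\ge n_0$ and $p\ge2\log n$.*

*(i) For each system, accuracy $n^{-a}$ at tolerance $\omega$ requires at least $c\,\omega^2n^{c\log(p/\log n)}$ queries.*

*(ii) Outside the Hardy–Krause case, if $a<1/2$, then $n^{C\log(p/\log n)}$ queries of tolerance $n^{-1/2}$ suffice.*

Part (i) needs no complexity assumption, but it applies only to this model of computation.

# 5 Example Results

For the periodic system, (5) has a closed form. Write $w=(1-a)\delta_o+aw'$, with $w'$ a probability measure on the knots. The knot atoms have mean zero, so

$$\operatorname{tr}K_w^\theta=(1-a)^\theta+a^\theta\operatorname{tr}K_{w'}^\theta.$$

In the basis $e^{2\pi ijx}$, $j\ne0$, the diagonal entries of $K_{w'}$ are $(2\pi|j|)^{-2m}$ for every $w'$. By concavity of $x^\theta$, the trace of $K_{w'}^\theta$ is at most the sum of the $\theta^{th}$ powers of these entries. Equality holds for Lebesgue measure, where $K_{w'}$ is diagonal. Maximizing over $a$ by Hölder's inequality gives

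$$Z(\theta)=\left[1+\left\{2\zeta(2m\theta)(2\pi)^{-2m\theta}\right\}^{1/(1-\theta)}\right]^{1-\theta},\qquad\theta_0<\theta<1,$$

where $\zeta$ is the Riemann zeta function. Table 1 shows how quickly the exponents leave their fixed-dimension values.

| $\kappa=\lim p/\log n$ | 0 | 0.1 | 1 | 10 | $\infty$ |
|---|---|---|---|---|---|
| All estimators, $\rho$ | 2/3 | 0.60 | 0.58 | 0.56 | 1/2 |
| Linear smoothers, $\rho_{\rm lin}$ | 1/2 | 0.36 | 0.28 | 0.22 | 0 |

Table 1: Risk exponents for the periodic system with $m=1$. Decimal entries are approximate evaluations of Corollary 1.

# 6 Conclusions & Further Work

For the variation classes studied here, a problem in one predictor determines the cost of allowing all interactions, up to factors polynomial in $p$ and $\log n$. A self-consistent Loco-Spline comes arbitrarily close to the optimal exponent in polynomial time when $p=O(\log n)$. Beyond that range a polynomial rate can remain statistically possible, but statistical query algorithms cannot reach it at polynomial cost.

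Several questions remain. Theorem 1 does not identify the exact power of $\log n$ for fixed $p$. Its proof uses the product structure of the design, so dependent predictors need further ideas. We do not know whether Theorem 2 holds in the Hardy–Krause case for $p\gg\log n$, or whether the factor $n^\varepsilon$ can be removed in polynomial time.

## APPENDIX A: Proofs

For a probability measure $W$ on $U^p$, let $K_W$ have kernel $\int\varphi_{\mathbf u}(\mathbf s)\varphi_{\mathbf u}(\mathbf t)\,dW$. If $W$ is a product measure, then $K_W$ is a tensor product, and its eigenvalues are the products of those of the factors.

Let $\lambda_j>0$ be the eigenvalues of $K_W$, with orthonormal eigenfunctions $e_j$. The functions $z_j(\mathbf u)=\lambda_j^{-1/2}\langle\varphi_{\mathbf u},e_j\rangle$ are orthonormal in $L_2(W)$. We use the versions of $e_j$ given by the first identity below. The inequality is then Bessel's:

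$$\lambda_j^{1/2}e_j(\mathbf x)=\int\varphi_{\mathbf u}(\mathbf x)z_j(\mathbf u)\,dW(\mathbf u),\qquad\sum_j\lambda_je_j(\mathbf x)^2\le1.\tag{A.1}$$

**Lemma 1.**

*(i) For all $w$ and $j$, $\lambda_j(K_w)\le\min\{1,Cj^{-2m}\}$. For Lebesgue measure on the knots, $\lambda_j\ge c_0j^{-2m}$ with $c_0=c_0(m)>0$.*

*(ii) The maximum in (5) is attained. The function $Z$ is continuous and nonincreasing, $Z(1)=1$, and $Z(\theta)\to\infty$ as $\theta\downarrow\theta_0$.*

*(iii) Let $\theta<1$ and let $w$ be a maximizer, with eigenpairs $(\lambda_j,e_j)$, $\lambda_j>0$. Then every $\varphi_u$ lies in the closed span of the $e_j$, and*

$$\sum_j\lambda_j^{\theta-1}\langle\varphi_u,e_j\rangle^2\le Z(\theta).\tag{A.2}$$

*Moreover, $Z(\theta)>1$.*

*Proof.* (i) The trace of $K_w$ is at most one. By (2), every atom is within squared distance $j^{1-2m}$ of the piecewise polynomials of degree $m$ on $j$ equal cells. Hence $\sum_{i>(m+1)j}\lambda_i\le j^{1-2m}$, and so $\lambda_{(m+2)j}\le j^{-2m}$.

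For the lower bound, fix a smooth $\chi\ne0$ supported in $(0,1)$ with $\int\chi=0$, and let $h(x)=\sum_{i=0}^{j-1}a_i\chi(jx-i)$. Then $h^{(m)}$ is orthogonal to polynomials of degree at most $m$, and (2) gives $\langle h^{(m)},\varphi_u\rangle=(-1)^mh(u)$. On this $j$-dimensional space of functions $h^{(m)}$, the Rayleigh quotient is $\|h\|^2/\|h^{(m)}\|^2=c_0j^{-2m}$.

(ii) The map $u\mapsto\varphi_u$ is continuous from the compact set $U$ to $L_2$. So weak convergence of $w$ implies norm convergence of $K_w$. By (i) and dominated convergence, $\operatorname{tr}K_w^\theta$ is continuous in $w$, and the maximum is attained.

Formula (5) defines a finite convex function on all of $(\theta_0,\infty)$, which is therefore continuous. The other claims follow from (i) and the choice $w=\delta_o$.

(iii) By scaling, $x^\theta=c_\theta\int_0^\infty\log(1+x/t)\,t^{\theta-1}dt$ for a constant $c_\theta>0$. Write $K=K_w$ and $\varphi=\varphi_u$. The measure $w+\eta\delta_u$ has mass $1+\eta$, so

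$$\operatorname{tr}(K+\eta\,\varphi\otimes\varphi)^\theta\le(1+\eta)^\theta Z(\theta).$$

The rank one update formula for $\det(I+K/t)$ gives

$$c_\theta\int_0^\infty\log\{1+\eta\langle\varphi,(K+t)^{-1}\varphi\rangle\}\,t^{\theta-1}dt\le\{(1+\eta)^\theta-1\}Z(\theta).$$

Divide by $\eta$, let $\eta\downarrow0$ and apply Fatou's lemma. The integral $c_\theta\int_0^\infty t^{\theta-1}(x+t)^{-1}dt$ equals $\theta x^{\theta-1}$ for $x>0$ and is infinite for $x=0$. Thus $\varphi$ is orthogonal to the null space of $K$, and (A.2) holds.

If $Z(\theta)=1$, then $\delta_o$ would be a maximizer and every atom would be constant, which is false. $\square$

Inequality (A.2) multiplies over predictors with no loss, which gives the next lemma.

**Lemma 2.** *Let $\theta_0<\theta<1$, $t>0$ and $k=Z(\theta)^pt^{-\theta}$. There is an orthogonal projection $\Pi$ on $L_2([0,1]^p)$ of rank at most $k$ such that, for all $\mathbf u\in U^p$,*

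$$\|\varphi_{\mathbf u}-\Pi\varphi_{\mathbf u}\|^2\le tk,\qquad\|\Pi\varphi_{\mathbf u}\|_\infty^2\le k.$$

*Proof.* Take $W=w^{\otimes p}$ for a maximizer $w$, with the product eigenfunctions $e_j$. Put $a_j=\langle\varphi_{\mathbf u},e_j\rangle$. By Lemma 1, $\varphi_{\mathbf u}=\sum a_je_j$ and $\sum\lambda_j^{\theta-1}a_j^2\le Z^p$.

Let $\Pi$ project onto the $e_j$ with $\lambda_j>t$. Its rank is at most $t^{-\theta}\sum\lambda_j^\theta=k$. Also $\sum_{\lambda_j\le t}a_j^2\le t^{1-\theta}Z^p=tk$. Finally, Cauchy–Schwarz and (A.1) give

$$|\Pi\varphi_{\mathbf u}(\mathbf x)|^2\le Z^p\sum_{\lambda_j>t}\lambda_j^{1-\theta}e_j(\mathbf x)^2\le Z^pt^{-\theta}.\qquad\square$$

We next show that a product weight nearly attains the best of these rank bounds.

**Lemma 3.** *For $s\ge1$ there is a product probability measure $W$ on $U^p$ such that $K_W$ has at least*

$$\frac c{ps}\inf_{\theta_0<\theta\le1}Z(\theta)^pe^{\theta s}$$

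*eigenvalues greater than or equal to $c_0e^{-s}$.*

*Proof.* Let $J=\lceil s\rceil$ and $\theta_i=\theta_0+i(1-\theta_0)/J$ for $1\le i\le J$. The spacing lies between $1/(4s)$ and $1/s$. Let $w_i$ be a maximizer for $\theta_i$, with $w_J=\delta_o$.

Let $P_i$ be the law of $\log(1/\lambda)$ when an eigenvalue $\lambda$ of $K_{w_i}$ is drawn with probability $\lambda^{\theta_i}/Z(\theta_i)$. This variable is nonnegative. For $x\ge0$, Lemma 1(i) gives

$$\sum_{\lambda_j\le e^{-x}}\lambda_j^{\theta_i}\le\int_0^\infty\min\{e^{-x},Cy^{-2m}\}^{\theta_i}dy\le Cs\,e^{-(\theta_i-\theta_0)x}.\tag{A.3}$$

Let $i$ be the least index for which a sum of $p$ independent draws from $P_i$ is at most $s$ with probability at least $1/2$. It exists because $P_J$ is concentrated at zero. Write $\theta=\theta_i$ and $Z=Z(\theta)$.

We claim that there is a sum $S$ of $p-1$ independent variables, each with law $P_i$ or (if $i>1$) $P_{i-1}$, such that

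$$\frac1{4p}\le\frac{Cs}{Z}\,E\big[1\{S\le s\}e^{-(\theta-\theta_0)(s-S)}\big].\tag{A.4}$$

*Case (i)* Suppose $i=1$. Use $P_1$ for every term. Then $P(S\le s)\ge1/2$ and $(\theta-\theta_0)s\le1$. Also $Z\le Cs$, by (A.3) with $x=0$. This gives (A.4).

*Case (ii)* Suppose $i>1$. Take independent $X_1,\dots,X_p\sim P_i$ and $X_1',\dots,X_p'\sim P_{i-1}$. With probability at least $1/4$ we have $\sum X_j\le s<\sum X_j'$. On this event, replace $X_j$ by $X_j'$ one index at a time. The sum crosses $s$ at some step $h$, and then

$$S_h\le s<S_h+X_h',\qquad\text{where }S_h=\sum_{j<h}X_j'+\sum_{j>h}X_j.$$

So for some fixed $h$ these inequalities hold with probability at least $1/(4p)$. Take $S=S_h$, condition on $S$, and bound the tail of $X_h'$ by (A.3). Since $Z(\theta_{i-1})\ge Z$ and $\theta-\theta_{i-1}\le1/s$, we obtain (A.4).

The variable $S$ arises by drawing a $(p-1)$-tuple of eigenvalues with product $e^{-S}$. By the same two inequalities, a tuple with $S\le s$ has probability at most $e\,Z^{-(p-1)}e^{-\theta S}$. Inserting this in (A.4) gives

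$$\sum_{\text{tuples with }S\le s}e^{\theta_0(s-S)}\ge\frac c{ps}Z^pe^{\theta s}.$$

Let $W$ be the product of the corresponding $p-1$ measures and of Lebesgue measure on the knots. By Lemma 1(i), the last factor has at least $\lfloor e^{\theta_0(s-S)}\rfloor\ge\frac12e^{\theta_0(s-S)}$ eigenvalues of size at least $c_0e^{-(s-S)}$. Each extends the tuple to an eigenvalue of $K_W$ of size at least $c_0e^{-s}$. Summing over tuples proves the lemma. $\square$

**Lemma 4.** *Let either $\mathcal G=\mathcal G_\ell(B)$ and $L=\ell$, or $\mathcal G=\mathcal F_p$, $B=1$ and $L=p\log(np)$. If $f_0\in\mathcal F_p$ is at distance at most $1/n$ from $\mathcal G$, then every least squares estimator over $\mathcal G$ satisfies*

$$E\|\hat f-f_0\|^2\le CB^2L\,r(n,p).$$

*Proof.* By continuity of $Z$, choose $\theta<1$ with $t=(Z(\theta)^p/n)^{1/(1+\theta)}\le2r(n,p)$. Then $1/n\le t\le1$, and Lemma 2 applies with $k=nt$.

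*Step 1: the noise process.* Let the $\xi_i$ be standard normal variables or random signs, independent of each other and of the design. Put

$$h_{\mathbf u}=\varphi_{\mathbf u}-\Pi\varphi_{\mathbf u},\qquad H(\mathbf u)=\frac1n\sum_i\xi_ih_{\mathbf u}(\mathbf x_i).$$

Let $V_1$ be the norm of the functional $g\mapsto n^{-1}\sum\xi_ig(\mathbf x_i)$ on the range of $\Pi$, so that $EV_1^2\le k/n=t$. Let $V_2=\|H\|_{L_{2\ell}(\nu)}$ in the first case and $V_2=\sup_{\mathbf u}|H(\mathbf u)|$ in the second. By Hölder's inequality,

$$\Big|\frac1n\sum_i\xi_ig(\mathbf x_i)\Big|\le\|g\|V_1+2BV_2\qquad\text{for all }g\in\mathcal G-\mathcal G.\tag{A.5}$$

We show that $EV_2\le CLt$. Lemma 2 gives $\|h_{\mathbf u}\|^2\le nt^2$ and $\|h_{\mathbf u}\|_\infty\le1+\sqrt k\le2nt$. For every integer $j\ge1$, Bernstein's inequality in moment form yields

$$\{EH(\mathbf u)^{2j}\}^{1/(2j)}\le C\big(\|h_{\mathbf u}\|\sqrt{j/n}+\|h_{\mathbf u}\|_\infty\,j/n\big)\le Cjt.\tag{A.6}$$

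In the first case, take $j=\ell$ and integrate over $\nu$.

In the second case, round each knot in $\mathbf u$ down to a multiple of $1/N$, where $N=n^4p^2$, and call the result $\mathbf u'$. There are at most $(N+m+1)^p$ such points. So (A.6), with $j$ of order $p\log(np)$, gives $E\max|H(\mathbf u')|\le CLt$. By (2),

$$\|\varphi_{\mathbf u}-\varphi_{\mathbf u'}\|\le C/n^2,\qquad|\varphi_{\mathbf u}(\mathbf x)-\varphi_{\mathbf u'}(\mathbf x)|\le Cp/N+\sum_{j:\,u_j\text{ a knot}}1\{u_j'\le x_j<u_j\}.$$

In one coordinate, the largest sum of the $|\xi_i|$ over a grid cell is at most

$$\max_i|\xi_i|+\sum_{i\ne i'}|\xi_i|\,1\{i\text{ and }i'\text{ share a cell}\}.$$

Its mean is at most $C\sqrt{\log n}+n^2/N$. The projected part of $H(\mathbf u)-H(\mathbf u')$ is at most $CV_1/n^2$. Hence $E\sup|H(\mathbf u)-H(\mathbf u')|\le Cp\sqrt{\log n}/n\le CLt$.

*Step 2: comparison of norms.* Write $\|g\|_n^2=n^{-1}\sum g(\mathbf x_i)^2$ and

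$$\Delta=\sup_{g\in\mathcal G-\mathcal G}\big(\|g\|^2-2\|g\|_n^2\big).$$

We use the contraction inequality with an offset (Meir & Zhang 2003). For random signs, any functional $b$ and any $M$-Lipschitz function $\psi$, it states that

$$E\sup_g\Big\{b(g)+\sum_i\xi_i\psi(g(\mathbf x_i))\Big\}\le E\sup_g\Big\{b(g)+M\sum_i\xi_ig(\mathbf x_i)\Big\}.$$

Since $|g|\le2B$, symmetrization, contraction and (A.5) give

$$\begin{aligned}E\Delta&\le E\sup_g\Big\{\frac4n\sum_i\xi_ig(\mathbf x_i)^2-\|g\|^2\Big\}\le E\sup_g\Big\{\frac{16B}n\sum_i\xi_ig(\mathbf x_i)-\|g\|^2\Big\}\\&\le64B^2EV_1^2+32B^2EV_2\le CB^2Lt.\end{aligned}$$

*Step 3: the basic inequality.* Choose $f^\circ\in\mathcal G$ with $\|f^\circ-f_0\|\le2/n$, and put $g=\hat f-f^\circ$. Comparing the residual sums of squares of $\hat f$ and $f^\circ$ gives

$$\|g\|_n^2\le2\sigma(\|g\|V_1+2BV_2)+\frac{4B}n\sum_i|f_0-f^\circ|(\mathbf x_i)+\frac1n.$$

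Now use $\|g\|^2\le2\|g\|_n^2+\Delta$ and $4\sigma\|g\|V_1\le\frac12\|g\|^2+8\sigma^2V_1^2$. Taking expectations gives $E\|g\|^2\le CB^2Lt$, and the lemma follows. $\square$

*Proof of Theorem 1.* The upper bound for $R$ is Lemma 4.

For the lower bound, write $r=r(n,p)$ and take $s=\log(1/r)$, so that $1\le s\le\log n$. By the definition of $r$, we have $Z(\theta)^pe^{\theta s}\ge nr$ for all $\theta$. Lemma 3 supplies $W$ with $k\ge cnr/(p\log n)$ eigenvalues of size at least $c_0r$.

Suppose $\sum_{j\le k}a_j^2\le c_0r$. By (A.1),

$$\sum_{j\le k}a_je_j=\int\beta(\mathbf u)\varphi_{\mathbf u}\,dW,\qquad\beta=\sum_{j\le k}a_j\lambda_j^{-1/2}z_j,\qquad\int\beta^2dW\le1.$$

So this function belongs to $\mathcal F_p$. In particular, $\mathcal F_p$ contains the hypercube $\{a\sum_{j\le k}\pm e_j\}$ with $a^2=\min\{c_0r/k,\sigma^2/n\}$. Neighboring vertices have Kullback–Leibler divergence $2na^2/\sigma^2\le2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then bounds the risk below by a constant times $ka^2$, which is at least $cr/(p\log n)$.

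For the linear upper bound, apply Lemma 2 with $t=1/n$. Estimate the coefficient of each $e_j$ in the range of $\Pi$ by $n^{-1}\sum_iy_ie_j(\mathbf x_i)$. The variance is at most $(1+\sigma^2)k/n$. By convexity, the squared bias is at most $k/n$. Since $k/n=Z(\theta)^pn^{\theta-1}$, taking the infimum over $\theta$ gives the claim.

For the linear lower bound, take $W$ from Lemma 3 with $s=\log n$, and draw $f_0=\varphi_{\mathbf u}$ with $\mathbf u\sim W$. Given the design, $\langle\hat f,e_j\rangle=\sum_ib_iy_i$ for some constants $b_i$. Project the bias of this coefficient onto $z_j$ in $L_2(W)$ and use (A.1). Its conditional mean squared error, averaged over $\mathbf u$, is then at least

$$\lambda_j\Big(\sum_ib_ie_j(\mathbf x_i)-1\Big)^2+\sigma^2\sum_ib_i^2\ge\frac{\lambda_j\sigma^2}{\sigma^2+\lambda_j\sum_ie_j(\mathbf x_i)^2}.$$

By Jensen's inequality, the expectation is at least $\lambda_j\sigma^2/(\sigma^2+n\lambda_j)$. This is at least $c/n$ whenever $\lambda_j\ge c_0/n$. By Lemma 3 there are at least $cn\,r_{\rm lin}/(p\log n)$ such indices. Summing over them completes the proof. $\square$

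*Proof of Corollary 1.* With $\kappa_n=p/\log n$, we have exactly $r=n^{-\rho(\kappa_n)}$ and $r_{\rm lin}=n^{-\rho_{\rm lin}(\kappa_n)}$. The other factors in Theorem 1 are $n^{o(1)}$.

Both $\rho$ and $\rho_{\rm lin}$ are finite suprema of nonincreasing affine functions, so they are continuous on $[0,\infty)$. For $\theta\le1-\eta$ we have $Z(\theta)\ge Z(1-\eta)>1$. Thus only $\theta$ near one matters as $\kappa\to\infty$, and the limits are $1/2$ and $0$.

Clearly $\rho(0)=1/(1+\theta_0)$. For $\kappa>0$ the value is strictly smaller, because $Z(\theta)\to\infty$ as $\theta\downarrow\theta_0$.

Finally, $nr\le(Z(\theta)^pn^\theta)^{1/(1+\theta)}\le(Z(\theta)^pn^\theta)^{1/(1+\theta_0)}$ for all $\theta$. Hence $1-\rho\le(1-\rho_{\rm lin})/(1+\theta_0)$. Since $1-\rho_{\rm lin}\ge\theta_0$, we get $\rho-\rho_{\rm lin}\ge\theta_0^2/(1+\theta_0)=1/\{2m(2m+1)\}$. $\square$

Theorem 2 rests on the next lemma. Averaging an atom over a box of knots small enough to give error $1/n$ would produce a coefficient norm of $n^{\Theta(d/\ell)}$, which is too large. We instead extrapolate from much smoother averages.

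**Lemma 5.** *Under the assumptions of Theorem 2, with $C_\varepsilon$ large enough, every $f_0\in\mathcal F_p$ is at distance at most $1/n$ from $\mathcal G_\ell(n^{\varepsilon/2})$.*

*Proof.* In the Hardy–Krause case, constants in this proof may depend on $\kappa_0$. In all cases $d\le C\log n$ and $\log(m/\alpha)\le C\log(2+p/\log n)$.

The set $\mathcal G_\ell(B)$ is convex and symmetric, so it suffices to treat an atom $\varphi_{\mathbf v}$. If more than $d$ of the $v_j$ differ from $o$, then (3) gives $\|\varphi_{\mathbf v}\|\le1/n$, and we approximate by zero. Assume from now on that at most $d$ do.

*Step 1: a path ending at the atom.* If $v_j$ is a knot, let $\psi_k$ be the average of $\varphi_u$ over a dyadic interval of length $2^{-k}$ containing $v_j$. Then $\|\psi_k-\varphi_{v_j}\|\le C2^{-k/2}$. Define

$$F_j(s)=\psi_0+\sum_{k\ge1}s^k(\psi_k-\psi_{k-1}),\qquad0\le s\le1.$$

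If $v_j$ is not a knot, let $F_j(s)=\varphi_{v_j}$. Expand the tensor product as

$$F(s)=F_1(s)\otimes\cdots\otimes F_p(s)=\sum_{k\ge0}s^kg_k.$$

Then $F(1)=\varphi_{\mathbf v}$. Each nonconstant factor satisfies $\|\psi_0\|+\sum_k2^{k/4}\|\psi_k-\psi_{k-1}\|\le C_1$ for a constant $C_1\ge1$. Multiplying the series gives

$$\sum_k2^{k/4}\|g_k\|\le C_1^d.\tag{A.7}$$

*Step 2: coefficient norms away from $s=1$.* For a set $A\subset U$, the function $1_A/\nu_1(A)$ has $L_q(\nu_1)$ norm $\nu_1(A)^{-1/(2\ell)}$. Norms multiply over coordinates. The coordinates with $v_j=o$ together contribute at most $(1-\alpha)^{-p/(2\ell)}\le e^{d/(2\ell)}$. Each polynomial atom contributes at most $(m/\alpha)^{1/(2\ell)}$.

Let $0\le s\le1-\eta$, where $\ell\eta\ge1$. For a knot we have $F_j(s)=(1-s)\sum_{k\ge0}s^k\psi_k$. Since $2^{1/(2\ell)}\le1+1/(2\ell)$, this factor has a coefficient function of norm at most

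$$\Big(\frac m\alpha\Big)^{1/(2\ell)}\frac{1-s}{1-s2^{1/(2\ell)}}\le\Big(\frac m\alpha\Big)^{1/(2\ell)}e^{1/(\ell\eta)}.$$

Therefore $F(s)=f_{\beta_s}$ with

$$\|\beta_s\|_{L_q(\nu)}\le\exp\Big\{\frac d\ell\Big(1+\log\frac m\alpha+\frac1\eta\Big)\Big\}.\tag{A.8}$$

*Step 3: extrapolation.* Let $D=\lceil10\log(2nC_1^d)\rceil$, so that $D\le C_2\log n$. Choose $\eta$ by

$$\sqrt\eta=\min\{1/50,\ \varepsilon/(12C_2)\}.$$

Let $s_0,\dots,s_D$ be the extremal points of the Chebyshev polynomial $T_D$, mapped to $[0,1-\eta]$. Let $a_i$ be the Lagrange weights for evaluation at $1$, so that $\sum a_iQ(s_i)=Q(1)$ for every polynomial $Q$ of degree at most $D$. These weights alternate in sign, and hence

$$\Lambda:=\sum_i|a_i|=T_D\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^D\le e^{3D\sqrt\eta}\le n^{\varepsilon/4}.$$

In $F(1)-\sum a_iF(s_i)$, the terms of degree at most $D$ cancel. By (A.7),

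$$\Big\|\varphi_{\mathbf v}-\sum_ia_iF(s_i)\Big\|\le(1+\Lambda)C_1^d2^{-D/4}\le2C_1^de^{-D/10}\le\frac1n.$$

Finally, choose $C_\varepsilon$ in (6) so that $\ell\eta\ge1$ and the right side of (A.8) is at most $n^{\varepsilon/4}$. Then $\sum a_i\beta_{s_i}$ has norm at most $n^{\varepsilon/2}$. $\square$

*Proof of Theorem 2.* Combine Lemmas 4 and 5 with $B=n^{\varepsilon/2}$. $\square$

*Proof of Proposition 1.* By Hölder's inequality, $b$ maximizes $\int\beta g\,d\nu$ over the ball. If $g=0$ almost everywhere, the current fit is optimal.

Let $G_t$ be the excess of the mean squared residual over its infimum after $t$ steps, and let $\eta_t=2/(t+2)$. Convexity and the bound $|f_b-f|\le2B$ give

$$G_{t+1}\le(1-\eta_t)G_t+4B^2\eta_t^2.$$

By induction, $G_t\le16B^2/(t+2)$ for $t\ge1$. The final excess is thus at most $1/n$.

By (2), each univariate integral in $T$ has a piecewise polynomial integrand, with at most $2\ell+1$ pieces of degree at most $2\ell m$. It costs $C\ell^3$ operations. Tabulating $T$ at the design points costs $Cp\ell^3n^{2\ell}$. There are at most $17n^2$ steps, each costing $C\ell n^{2\ell}$. Evaluation at a new point uses (7) with the stored residual vectors and stays within the same bound. $\square$

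*Proof of Theorem 3.* (i) In each system, $\cos2\pi x$ and $\sin2\pi x$ belong to $C_3\mathcal F_1$ for some $C_3=C_3(m)\ge1$. This follows from the Euler–Maclaurin, Fourier and Taylor formulas respectively. For $A\subset\{1,\dots,p\}$ of size $k$, the addition formulas then show that

$$f_A(\mathbf x)=b\cos(2\pi S_A)\in\mathcal F_p,\qquad S_A=\sum_{j\in A}x_j\bmod1,\quad b=(2C_3)^{-k}.$$

Take $k=\lfloor c_1\log n\rfloor$, with $c_1\le1$ small enough that $b^2/4>n^{-a}$ for large $n$. The number of such sets is

$$M=\binom pk\ge(p/k)^k\ge n^{c\log(p/\log n)}.$$

For $A\ne A'$, the variables $S_A$ and $S_{A'}$ are independent and uniform. Thus $\|f_A-f_{A'}\|=b$, and no output is accurate for two different sets.

Under every $f_A$, the response has the same marginal law. Let $P_0$ make $\mathbf x$ uniform and $y$ independent of $\mathbf x$ with that law. Let $L_A$ be the likelihood ratio of one observation under $f_A$ with respect to $P_0$. Given $y$, it is a function of $S_A$ with mean one. Hence the variables $L_A-1$ are orthogonal in $L_2(P_0)$. The marginal law of $y$ is a mixture of normal laws with means in $[-1,1]$, so convexity of $1/x$ gives $E_0L_A^2\le e^{4/\sigma^2}$.

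For any query $h$, Bessel's inequality now yields

$$\sum_A(E_Ah-E_0h)^2\le e^{4/\sigma^2}.$$

So the answer $E_0h$ is inadmissible for at most $e^{4/\sigma^2}\omega^{-2}$ sets.

Let the oracle answer $E_0h$ whenever this is admissible, and fix the random seed of an algorithm making at most $Q$ queries. Its output is the same for all but $Qe^{4/\sigma^2}\omega^{-2}$ sets, and is accurate for at most one of them. Averaging over seeds gives

$$\tfrac23M\le1+Qe^{4/\sigma^2}\omega^{-2}.$$

This proves (i) for large $n$.

(ii) Take $\varepsilon=1/2-a$, $B=n^{\varepsilon/2}$ and the smallest $\ell$ allowed by (6). By Lemma 5 there is $\beta$ with $\|\beta\|_{L_q(\nu)}\le B$ and $\|f_\beta-f_0\|\le2/n$. Let $\beta'=\beta\,1\{|\beta|\le Bn^{2\ell-1}\}$. Then

$$\int|\beta-\beta'|\,d\nu\le B/n,\qquad\int(\beta')^2d\nu\le B^2n^{2\ell-1}.$$

The algorithm draws $N=n^{2\ell+1}$ independent points $\mathbf u_s$ from $\nu$. Consider the function $N^{-1}\sum_s\beta'(\mathbf u_s)\varphi_{\mathbf u_s}$. By Chebyshev's inequality, with probability at least $1-1/4-n^{-2}\ge2/3$, it is within $5B/n$ of $f_0$ and its coefficients have absolute sum at most $2B$.

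For each $s$, the algorithm queries $\varphi_{\mathbf u_s}(\mathbf x)\bar y/Y$, where $Y=1+\sigma\sqrt{2\log n}$ and $\bar y$ is $y$ clipped to $[-Y,Y]$. This gives numbers $\hat c_s$ with

$$|\hat c_s-\langle f_0,\varphi_{\mathbf u_s}\rangle|\le C\sqrt{(\log n)/n}.$$

It returns the function $\sum b_s\varphi_{\mathbf u_s}$ that minimizes $\|\sum b_s\varphi_{\mathbf u_s}\|^2-2\sum b_s\hat c_s$ subject to $\sum|b_s|\le2B$. On the event above, its squared error is at most

$$25B^2/n^2+CB\sqrt{(\log n)/n}\le n^{-a}$$

for large $n$. Since $p\ge2\log n$, the number of queries is $N\le n^{C\log(p/\log n)}$. $\square$
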